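# Worst-case error bounds for convex and log-concave corrections of density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone rearrangement turns a density estimate into a monotone density without increasing any $L_p$-error. This paper examines how much of that property any method can retain for convexity or log-concavity, in the worst case over continuous densities on $[0,1]^d$. For convexity, the smallest factor by which the uniform error may grow is $3/2$, $16/9$, $47/24$ for $d=1,2,3$, and $2$ for $d\ge4$. The smallest $L_p$-factor is one only for $p=2$. If one estimate has to serve both the uniform norm and a fixed $L_p$-norm with $p<\infty$, the smallest factor is asymptotic to $2d/(p\log d)$ as $d\to\infty$. For all $L_p$-norms together it has order $d/\log d$. For positive log-concave densities and the uniform error of the logarithm, the smallest factor is $3/2$ for $d=1$ and $2$ for $d\ge 4$.

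Key words: Convexity, error reduction, log-concavity, lower bounds, nonparametric density estimation, rearrangements

## Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $A=[0,1]^d$, and let $\hat f$ be an unconstrained estimate. An example is the kernel estimator

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),$$

reflected at the boundary so that it is a continuous density on $A$. A known shape of $f$ can be imposed by correcting $\hat f$ afterwards. For monotone $f$ this costs nothing. The monotone rearrangement $\hat f^*$ is again a density, and for every sample

$$\|\hat f^*-f\|_p\le\|\hat f-f\|_p\qquad\text{for all }1\le p\le\infty. \tag{1}$$

For $d=1$ this goes back to Lorentz (1953), and Chernozhukov, Fernández-Val and Galichon (2009) prove it for coordinatewise monotone functions in every dimension. Limit theory for rearranged estimators is given by Dette, Neumeyer and Pilz (2006), Anevski and Fougères (2019) and Dette, Kroll and Volgushev (2026). Building on Birke and Dette (2007), Birke (2008) obtains convex and log-concave density estimators by rearranging the derivative of $\hat f$ or $\log\hat f$. She stresses that the result should itself be a density, recalls (1), and observes in simulations that the convex and log-concave corrections also lower the integrated mean squared error.

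The guarantees available for convexity concern one norm at a time. Least squares projection reduces the $L_2$-error. The greatest convex minorant reduces the uniform error (Chen et al., 2021), but it loses mass. For the least squares estimator of a convex density, Dümbgen, Rufibach and Wellner (2007) obtain a factor 2 for the uniform error of the distribution function. In any single norm, a nearest convex density gives the factor 2 by the triangle inequality. Lower bounds valid for all corrections do not seem to be available.

The aim here is to find out how close to (1) any replacement for the convex or log-concave rearrangement can come. Two obstructions appear. The first is the unit mass, which already for $d=1$ raises the best factor in the uniform norm from $1$ to exactly $3/2$. The second is a conflict between norms. Each norm alone costs at most a factor 2, but for convexity all $L_p$-norms together cost a factor between $(2+o(1))d/\log d$ and $(4+o(1))d/\log d$. Like (1), these are worst-case statements about an arbitrary unconstrained estimate, taken here to be a continuous density on $A$. They do not concern the asymptotic risk at a fixed density.

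Section 1 defines corrections and provides two tools. Section 2 contains the lower bounds and the constructions that match them. Section 3 gives examples, including the rearrangements of Birke (2008).

## 1 Corrections and convex envelopes

Let $\mathcal D$ be the set of continuous probability densities on $A$ and $\mathcal C$ the subset of convex ones. A *convex correction* is any map $T:\mathcal D\to\mathcal C$; no regularity or computability is required. Its *factor* $c_p(T)$ is the smallest $c\in[1,\infty]$ such that

$$\|Tg-f\|_p\le c\,\|g-f\|_p\qquad\text{for all }g\in\mathcal D,\ f\in\mathcal C.$$

Here $g$ stands for the unconstrained estimate and $f$ for the true density. For $P\subseteq[1,\infty]$ put

$$\Lambda_d(P)=\inf_T\ \sup_{p\in P}c_p(T).$$

Integrals are over $A$ unless stated otherwise, and $|B|$ is the volume of a set $B$. The following facts are taken from Rockafellar (1970, Sections 10 and 25). A bounded supremum of affine functions is continuous on $A$. A convex function on the interior of $A$ is differentiable almost everywhere and, if bounded, extends continuously to $A$. A locally bounded sequence of such functions has a locally uniformly convergent subsequence. By Jensen's inequality, the last fact applies to every sequence in $\mathcal C$.

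For bounded $u$, the supremum of all affine minorants of $u$ is denoted by $\operatorname{conv}u$. A *loss* is a convex nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. Every loss is a mixture of the functions $(\cdot-t)_+$, $t\ge0$. Hence, for $y,z\ge0$,

$$\int(z-t)_+\le\int(y-t)_+\ \text{ for all }t\ge0\quad\Longrightarrow\quad\int\Phi(z)\le\int\Phi(y). \tag{2}$$

For a continuous convex $H\ge0$ let $\nu(H)=(H-c)_+$, where $c\in\mathbb R$ is chosen so that $\nu(H)\in\mathcal C$. This is the normalization of Gajek (1986) and Glad, Hjort and Ushakov (2003).

**Lemma 1** *Let $g\in\mathcal D$ and let $H\ge0$ be continuous and convex.*

*(a) For $1\le p<\infty$, $\|\nu(H)-g\|_p\le2\|H-g\|_p$.*

*(b) If $-\alpha-w\le H-g\le\beta+w$ with constants $\alpha,\beta\ge0$ and an integrable $w\ge0$, then*

$$\int\big(|\nu(H)-g|-\alpha-\beta\big)_+\le2\int w.$$

**Proof.** Put $z=|\nu(H)-H|$. If $c\le0$, then $z$ is the constant $\int(g-H)$. By Jensen's inequality, the hypothesis of (2) holds with $y=(g-H)_+$.

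If $c>0$, then $z=\min(H,c)$. With $y=(H-g)_+\le H$ one has $\int z=\int(H-g)\le\int y$, and $\min(z,t)\ge\min(y,t)$ for $t\le c$. Subtraction gives the hypothesis of (2) for $t\le c$, and it is trivial for $t>c$.

In both cases $\|z\|_p\le\|H-g\|_p$, which proves (a). The integrand in (b) is at most $w+(z-\alpha)_+$ in the first case and at most $w+(z-\beta)_+$ in the second. In each case the last term has integral at most $\int w$. $\square$

The second tool shows that few tangent planes of a convex function can rise far above another convex function that is mostly close to it. The injective map in the proof is modelled on the displacement interpolation of McCann (1997).

**Lemma 2** *Let $f,\tilde f$ be continuous and convex on $A$, and let $0<\rho<M$. Let $\Omega$ be the set of interior points $x$ where $f$ is differentiable and its tangent plane $\ell_x$ satisfies $\ell_x(y)>\tilde f(y)+M$ for some $y\in A$. Then*

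$$|\Omega|\le\Big(\frac{M+\rho}{M-\rho}\Big)^d\,\big|\{|f-\tilde f|>\rho\}\big|.$$

**Proof.** Let $\Omega_V$ be the set obtained by restricting $y$ to a finite set $V\subset A$. It increases to $\Omega$ as $V$ increases to a dense set, so it suffices to bound $|\Omega_V|$. For $x\in\Omega_V$ let $y(x)$ be the first maximizer of $\langle\nabla f(x),y\rangle-\tilde f(y)$ in a fixed ordering of $V$. Define

$$\Psi(x)=(1-s)x+s\,y(x)\in A,\qquad s=\frac{2\rho}{M+\rho}.$$

The map $\Psi$ is injective. Indeed, let $x\ne x'$ have gradients $\xi,\xi'$. If $\xi=\xi'$, then $y(x)=y(x')$ and so $\Psi(x)\ne\Psi(x')$. If $\xi\ne\xi'$, then $\langle\xi-\xi',x-x'\rangle>0$, since otherwise $\ell_x$ would also support $f$ at $x'$. Maximality gives $\langle\xi-\xi',y(x)-y(x')\rangle\ge0$, and again $\Psi(x)\ne\Psi(x')$.

On each of finitely many Borel sets, $\Psi$ is a homothety with ratio $1-s$. It therefore multiplies volumes by $(1-s)^d$. If $x\in\Omega_V$ and $(f-\tilde f)(x)\ge-\rho$, the concavity of $\ell_x-\tilde f$ yields

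$$(f-\tilde f)(\Psi(x))\ge(\ell_x-\tilde f)(\Psi(x))>-(1-s)\rho+sM=\rho.$$

Hence $|\Omega_V|\le|\{f-\tilde f<-\rho\}|+(1-s)^{-d}\,|\{f-\tilde f>\rho\}|$. $\square$

## 2 Error bounds for shape constrained estimators

The lower bounds of this section start from a density that is affine on certain cells and sharply bent outside them. It can be perturbed almost freely away from a cell, while on the cell every correction has to remain convex. The upper bounds use convex envelopes of densities close to $g$.

### 2.1 Convex density estimators under several norms

Control of the uniform error has an exponential price in every other $L_p$-norm.

**Theorem 1** *Let $d\ge1$, $1\le p<\infty$ and $0<\varepsilon\le1$. Every convex correction $T$ with $c_\infty(T)<\infty$ satisfies*

$$c_p(T)\ge\frac{\varepsilon}{32p}\exp\Big(\frac{2d}{(1+\varepsilon)\,p\,(c_\infty(T)+2)}\Big).$$

For example, $c_\infty(T)\le2$ forces $c_2(T)\ge e^{d/8}/64$, and $c_2(T)\le2$ forces $c_\infty(T)\ge d/10-2$.

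**Proof.** Write $C=c_\infty(T)$. If $d\le2$ or $C>d$, the right side is at most $e^2/32<1$. So let $d\ge3$ and $C\le d$. Put

$$M=(1+\varepsilon)(C+2),\quad R(x)=4\max_i|x_i-\tfrac12|,\quad Y=(1-R)_+,\quad Z=(R-1)_+.$$

The cube $B=\{R\le1\}$ has volume $2^{-d}$, and $\int Y=2^{-d}/(d+1)$. Therefore

$$CM\int Y\le\frac{2d(d+2)}{2^d(d+1)}\le1,\qquad\int Z\ge\int R-1=\frac{d-1}{d+1}\ge\frac12. \tag{3}$$

It follows that $\phi=1-MY-\sigma Z$ has integral zero for some $\sigma\in[0,2]$. Define

$$b=(MY-2)_+,\qquad\gamma=\int b-b,\qquad q=(M+2)\Big(Z-\int Z\Big).$$

Both $q$ and $q+\phi$ are nondecreasing convex functions of $R$, hence convex on $A$. For small $\delta>0$ this gives

$$f_0=1+\delta q\in\mathcal C,\qquad f_1=f_0+\delta\phi\in\mathcal C,\qquad g=f_0+\delta\gamma\in\mathcal D.$$

Since $YZ=0$ and $Z\le1$, one has $|\phi+b|\le1$. By (3), $C\|\gamma-\phi\|_\infty\le C+C\int b\le C+1$.

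The function $\tau=(Tg-f_0)/\delta$ is convex on $B$, where $f_0$ is constant. Comparing $Tg$ with $f_1$ at the centre $x_0$ of $B$ gives

$$\tau(x_0)\le\phi(x_0)+C+1=C+2-M\le-\varepsilon M/2.$$

With $s=d/(d+1)$, convexity yields

$$\tau(x_0+s(x-x_0))\le s\,\tau(x)-\frac{\varepsilon M}{2(d+1)},\qquad x\in B.$$

The integral of the left side over $B$ is at least $-s^{-d}\int_B|\tau|$, and $s+s^{-d}\le4$. Thus $\int_B|\tau|\ge|B|\,\varepsilon M/(16d)$, and by Hölder's inequality

$$\|\tau\|_p\ge|B|^{1/p}\,\frac{\varepsilon M}{16d}.$$

On the other hand, $|\{b>t\}|=|B|\,(1-(2+t)/M)_+^d\le|B|\,e^{-(2+t)d/M}$ for $t\ge0$. Integration against $pt^{p-1}$ and the bound $\Gamma(p+1)\le p^p$ give

$$\|\gamma\|_p\le2\|b\|_p\le2|B|^{1/p}\,\frac{pM}{d}\,e^{-2d/(pM)}.$$

With $f_0$ as the true density, $c_p(T)\ge\|\tau\|_p/\|\gamma\|_p$, which is the assertion. $\square$

The next result gives an analogue of (1) for all losses at once. It also shows that the exponent in Theorem 1 is asymptotically correct.

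**Theorem 2** *Let $d\ge1$, $\theta>2$ and $0<\eta<1$.*

*(a) There is a convex correction $T$ such that, for all $g\in\mathcal D$, $f\in\mathcal C$ and all losses $\Phi$,*

$$\int\Phi\Big(\frac{|Tg-f|}{C}\Big)\le\int\Phi(|g-f|),\qquad C=1+\max\Big\{\frac{\theta+3}{1-\eta},\ \frac{60}{\eta^2}\Big(\frac{\theta+2}{\theta-2}\Big)^d\Big\}.$$

*In particular, $c_p(T)\le C$ for all $1\le p\le\infty$.*

*(b) For each $1\le p<\infty$ there is a convex correction $T$ with*

$$c_\infty(T)\le\theta+4,\qquad c_p(T)\le5+\frac8\eta\Big(\frac{\theta+1+\eta}{\theta-1-\eta}\Big)^{d/p}.$$

Simultaneous near-minimizers are a theme of real interpolation theory (Kislyakov and Kruglyak, 2013). The choice of levels below follows a device from that theory (Brudnyi and Krugljak, 1991).

**Proof.** For $g\in\mathcal C$ put $Tg=g$. For $g\notin\mathcal C$ consider

$$E(t)=\inf_{f\in\mathcal C}\int(|g-f|-t)_+,\qquad t\ge0.$$

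This function is continuous, nonincreasing, bounded by 2 and zero for large $t$. Let $t_0$ be its smallest zero. A minimizing sequence for $E(t_0)$ is uniformly integrable. By the facts in Section 1, a subsequence converges to some $f_0\in\mathcal C$ with $|g-f_0|\le t_0$. Hence $t_0>0$ and $E(0)>0$.

*Levels.* Put $e_0=0$. As long as $t_{k-1}>0$, define

$$e_k=E((1-\eta)t_{k-1})>0,\qquad t_k=\min\{t\ge0:E(t)\le2e_k\}.$$

Then $t_k\le(1-\eta)t_{k-1}$. If $t_k>0$, then $e_{k+1}\ge E(t_k)=2e_k$. The recursion therefore stops with some $t_l=0$. For $1\le k\le l$ choose $f_k\in\mathcal C$ such that

$$b_k=(|g-f_k|-t_k)_+\quad\text{satisfies}\quad\int b_k\le3e_k,$$

and put $b_0=0$.

*The correction.* Define $H_0=f_0-t_0$ and

$$H_i=\operatorname{conv}\min\Big\{f_i-t_i,\ \min_{j<i}(f_j+\theta t_j)\Big\},\qquad H=\max\{0,H_0,\dots,H_l\},\qquad Tg=\nu(H).$$

Let $\Omega_i=\{H_i<f_i-t_i\}$, so that $\Omega_0$ is empty, and let $w_k=\sum_{i=1}^k(b_i+2t_{i-1}I_{\Omega_i})$. Then, for $0\le k\le l$,

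$$-2t_k-w_k\le H-g\le(\theta+1)t_k+w_k. \tag{4}$$

The upper bound holds because $0\le g$, because $H_i\le g+b_i$ for $i\le k$, and because $H_i\le f_k+\theta t_k\le g+(\theta+1)t_k+b_k$ for $i>k$. For the lower bound fix $x$, and let $i\le k$ be the largest index with $x\notin\Omega_i$. At this point $H\ge f_i-t_i\ge g-2t_i-b_i$. This suffices if $i=k$. If $i<k$, then $x\in\Omega_{i+1}$, so that $2t_i+b_i(x)\le w_k(x)$.

*The exceptional sets.* If the tangent plane of $f_i$ at $x$ lies below $f_j+\theta t_j$ for all $j<i$, then $x\notin\Omega_i$. For $j<i$ one has $|f_i-f_j|\le(2-\eta)t_j+b_i+b_j$. Apply Lemma 2 with $M=\theta t_j$ and $\rho=2t_j$, and then Markov's inequality. With $Q=((\theta+2)/(\theta-2))^d$ this gives

$$|\Omega_i|\le Q\sum_{j<i}\frac{6e_i}{\eta t_j}\le\frac{6Qe_i}{\eta^2t_{i-1}}.$$

Since $\sum_{i\le k}e_i\le2e_k$, it follows that $\int w_k\le30Q\eta^{-2}e_k$. By (4) and Lemma 1(b),

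$$\int\big(|Tg-g|-(\theta+3)t_k\big)_+\le60Q\eta^{-2}e_k. \tag{5}$$

*Proof of (a).* Given $t\ge0$, let $k$ be the smallest index with $(1-\eta)t_k\le t$. Then $e_k\le E(t)$, and (5) implies

$$\int\Big(\frac{|Tg-g|}{C-1}-t\Big)_+\le E(t)\le\int(|g-f|-t)_+.$$

By (2), $\int\Phi(|Tg-g|/(C-1))\le\int\Phi(|g-f|)$. The function $|Tg-f|/C$ is bounded by a convex combination of $|Tg-g|/(C-1)$ and $|g-f|$, so the asserted inequality follows. The bound for $c_\infty$ is obtained as $p\to\infty$.

*Proof of (b).* Use the same construction with only two levels. Keep $t_0$ and $f_0$, put $t_1=0$, and choose $f_1\in\mathcal C$ so that $b_1=|g-f_1|$ satisfies $\|b_1\|_p\le2\inf_{f\in\mathcal C}\|g-f\|_p$. The proof of (4) is unchanged.

For $k=0$, Lemma 1(b) gives $\|Tg-g\|_\infty\le(\theta+3)t_0$, and $t_0\le\|g-f\|_\infty$ for every $f\in\mathcal C$. For $k=1$, Lemma 1(a) gives $\|Tg-g\|_p\le2\|b_1\|_p+4t_0|\Omega_1|^{1/p}$. Lemma 2 with $M=\theta t_0$ and $\rho=(1+\eta)t_0$ shows that

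$$|\Omega_1|\le\Big(\frac{\theta+1+\eta}{\theta-1-\eta}\Big)^d\frac{\|b_1\|_p^p}{(\eta t_0)^p}.$$

The triangle inequality completes the proof. $\square$

**Corollary 1** *For fixed $1\le p<\infty$ and $d\to\infty$,*

$$\Lambda_d(\{p,\infty\})=\Big(\frac2p+o(1)\Big)\frac d{\log d},\qquad(2+o(1))\frac d{\log d}\le\Lambda_d([1,\infty])\le(4+o(1))\frac d{\log d}.$$

**Proof.** If $c_p(T)$ and $c_\infty(T)$ are both at most $C\le d$, Theorem 1 gives

$$C+2\ge\frac{2d}{(1+\varepsilon)p\log(32pd/\varepsilon)}.$$

As $\varepsilon$ is arbitrary, both lower bounds follow, the second with $p=1$.

For the upper bounds take $\theta=4(1+\eta)d/\log d$ in Theorem 2(a) and $\theta=2(1+2\eta)d/(p\log d)$ in Theorem 2(b). The powers occurring there become $d^{1/(1+\eta)+o(1)}$ and $d^{(1+\eta)/(1+2\eta)+o(1)}$, and both are $o(d/\log d)$. Finally let $\eta\to0$. $\square$

Whether $\Lambda_d([1,\infty])$ is asymptotic to $2d/\log d$ is not decided here.

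### 2.2 Convex density estimators under one norm

The map $g\mapsto\operatorname{conv}g$ has factor one in the uniform norm. The following constant is therefore exactly the cost of demanding unit mass.

**Theorem 3** *For every $d\ge1$,*

$$\Lambda_d(\{\infty\})=\kappa_d:=\min\Big\{2,\ 3-\frac2{d+1}\sum_{j=1}^{d+1}\frac1j\Big\},$$

*and the infimum is attained. Thus $\kappa_1=3/2$, $\kappa_2=16/9$, $\kappa_3=47/24$, and $\kappa_d=2$ for $d\ge4$.*

The harmonic sum comes from the classical formula for the mean of the largest uniform spacing. If $\lambda_0,\dots,\lambda_d$ are barycentric coordinates on a simplex, the average of $1-\max_i\lambda_i$ over the simplex is

$$\beta_d=1-\frac1{d+1}\sum_{j=1}^{d+1}\frac1j,\qquad\text{so that}\qquad\kappa_d=\min\{2,\,1+2\beta_d\}.$$

The upper bound rests on a lemma which is needed again in Section 2.3. Let $G$ be continuous on $A$, let $\mathcal F$ be a nonempty family of continuous convex functions, and let $\kappa\ge1$. Put $r_F=\|G-F\|_\infty$ and

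$$L=\sup_{F\in\mathcal F}(F-\kappa r_F),\qquad U=\inf_{F\in\mathcal F}(F+\kappa r_F). \tag{6}$$

Then $L\le G\le U$, the function $L$ is continuous and convex, and $L\le\operatorname{conv}U$. Every function between $L$ and $U$ is within $\kappa r_F$ of each $F\in\mathcal F$.

Let $U_m$ be the largest convex function on $A$ that does not exceed $U$ on $A\cap2^{-m}\mathbb Z^d$. Its graph is the lower hull of finitely many points. Hence $A$ can be dissected into simplices on which $U_m$ is affine and at whose vertices $U_m=U$.

**Lemma 3** *The functions $U_m$ decrease to $\operatorname{conv}U$ in the interior of $A$. For each simplex $S$ of the dissection and each $\varepsilon>0$ there are $r_0,\dots,r_d\ge0$ such that, almost everywhere on $S$,*

$$U_m-G\ge-\varepsilon+\sum_{i=0}^dr_i\chi_i,\qquad\chi_i=(\kappa-1)\lambda_i-2(1-\lambda_i)\,I\{\lambda_i=\max_j\lambda_j\}.$$

**Proof.** The sequence decreases, and its limit is convex and at least $\operatorname{conv}U$. For $F\in\mathcal F$, the value $U_m(x)$ is at most the maximum of $F+\kappa r_F$ over the corners of a grid cube containing $x$. By continuity of $F$, the limit is at most $U$. It has a supporting plane at each interior point and therefore equals $\operatorname{conv}U$ there.

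Let $v_0,\dots,v_d$ be the vertices of $S$. Choose $F_i\in\mathcal F$, with $r_i=r_{F_i}$, such that $F_i(v_i)+\kappa r_i\le U(v_i)+\varepsilon$. Put $a_j=U(v_j)+\varepsilon-(\kappa-1)r_j$. Then $F_j(v_j)\le a_j-r_j$, hence $G(v_j)\le a_j$, and hence $F_i(v_j)\le a_j+r_i$ for all $i,j$. The convexity of $F_i$ gives, on $S$ and for every $i$,

$$G\le F_i+r_i\le\sum_j\lambda_ja_j+2(1-\lambda_i)r_i.$$

At each point take the index $i$ with the largest $\lambda_i$, which is unique almost everywhere. $\square$

**Proof of Theorem 3.** *Upper bound.* Take $G=g$, $\mathcal F=\mathcal C$ and $\kappa=1+2\beta_d$ in (6). By symmetry, $\int_S\chi_i=|S|(\kappa-1-2\beta_d)/(d+1)=0$. Lemma 3 gives $\int U_m\ge1$, and so $\int\operatorname{conv}U\ge1$.

The convex function $L_+=\max(L,0)$ lies below both $g$ and $\operatorname{conv}U$, so its integral is at most one. Some convex combination of $L_+$ and $\operatorname{conv}U$ thus belongs to $\mathcal C$. It lies between $L$ and $U$ and defines a correction with factor at most $1+2\beta_d$.

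The factor 2 is achieved by $\operatorname{conv}g+c$ with $c=1-\int\operatorname{conv}g$. Indeed, $f-r_f\le\operatorname{conv}g\le g\le f+r_f$, and hence $0\le c\le r_f$.

*Lower bound.* Fix $a$ with $(d-1)/(d+1)<a<\kappa_d-1$; the values of $\kappa_d$ show that this is possible. The hyperplanes $x_i=k/N$ and $x_i-x_j=k/N$, $k\in\mathbb Z$, triangulate $A$. For a vertex $v$ let $\lambda_v$ be its piecewise affine hat function, and put

$$\gamma=\frac a{\beta_d}\big(1-\max_v\lambda_v\big).$$

Then $\int\gamma=a$ and $0\le\gamma\le2(1-\max_v\lambda_v)\le2d/(d+1)$.

Let $\phi_v$ be the piecewise affine function with value $-1$ at $v$, value $1$ at the neighbours of $v$, and value $c_v$ at all other vertices. Choose $c_v$ so that $\int\phi_v=a$. As $N\to\infty$, $c_v\to a$ uniformly in $v$. Fix $N$ so large that all $c_v$ lie in $[(d-1)/(d+1),1]$. Then

$$\|\gamma-\phi_v\|_\infty\le1\qquad\text{for every vertex }v. \tag{7}$$

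To check this, note first that $\phi_v-\gamma\le1$ everywhere. On a simplex containing $v$ one has $\phi_v+1=2(1-\lambda_v)\ge\gamma$. On every other simplex $\phi_v+1\ge c_v+1\ge2d/(d+1)\ge\gamma$.

The sum of the distances to those hyperplanes above that meet $A$ is affine on each simplex and has a convex kink across each interior facet. Let $q$ be a large multiple of this sum, shifted to have integral zero. Then $q$ and all $q+\phi_v$ are convex. For small $\delta>0$,

$$f_0=1+\delta q\in\mathcal C,\qquad f_v=f_0+\delta(\phi_v-a)\in\mathcal C,\qquad g=f_0+\delta(\gamma-a)\in\mathcal D.$$

For any correction $T$, the function $Tg-f_0$ is convex on each simplex and has integral zero. It cannot be negative at all vertices. At a vertex $v$ where it is nonnegative,

$$Tg(v)-f_v(v)\ge\delta(1+a),$$

whereas $\|g-f_v\|_\infty\le\delta$ by (7). Hence $c_\infty(T)\ge1+a$. Now let $a\uparrow\kappa_d-1$. $\square$

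For finite $p$, the Hilbert space case is the only one without a cost.

**Theorem 4** *Let $d\ge1$ and $1\le p<\infty$. Then $\Lambda_d(\{p\})=1$ if and only if $p=2$.*

A correction with factor one provides a best coapproximation in the sense of Papini and Singer (1979). The proof starts from the usual first order condition for such approximations.

**Proof.** For $p=2$, project $g$ onto the closure of $\mathcal C$. If $g\notin\mathcal C$, its distance from $\mathcal C$ is positive, so approximating the projection from within $\mathcal C$ gives factors arbitrarily close to one.

Let $p\ne2$ and suppose that $c_p(T_n)\to1$. Take a closed ball $B$ with centre $x_0$ and radius $\varrho$ in the interior of $A$. Let $f_0$ be the density proportional to $1+(|x-x_0|^2-\varrho^2)_+^3$. It is constant on $B$ and has a positive definite Hessian outside $B$. Let $\mathcal V$ consist of all $\phi\in C^2(A)$ that have integral zero and are convex in a neighbourhood of $B$. For $\phi\in\mathcal V$ and large $n$, $f_0+\phi/n\in\mathcal C$.

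Fix a continuous $\gamma$ with integral zero that is not convex on $B$. For large $n$ put $\tau_n=n\,(T_n(f_0+\gamma/n)-f_0)$. These functions are convex on $B$, and $\limsup\|\tau_n-\phi\|_p\le\|\gamma-\phi\|_p$ for all $\phi\in\mathcal V$. In particular they are bounded in $L_1$. By the theorem of Komlós (1967), every such sequence has a subsequence whose arithmetic means converge almost everywhere. Call the limit $\tau$. Fatou's lemma gives

$$\|\tau-\phi\|_p\le\|\gamma-\phi\|_p\qquad(\phi\in\mathcal V). \tag{8}$$

By approximation in $L_p$, (8) extends to all bounded measurable $\phi$ with integral zero that agree on $B$ with a convex function in $C^2(\mathbb R^d)$.

Put $D=\tau-\gamma$ and $J(u)=|u|^{p-1}\operatorname{sgn}u$. Replacing $\phi$ by $\phi/s$ gives $\|\phi-s\tau\|_p^p\le\|\phi-s\gamma\|_p^p$ for $s>0$. If $\phi\ne0$ almost everywhere, differentiation at $s=0$ yields

$$\int J(\phi)D\ge0. \tag{9}$$

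Let $W\subseteq A\setminus B$ have volume $\mu>0$. Applying (9) to $\pm(I_W-\mu)$ gives

$$\int_WD=\frac{\mu^{p-1}}{\mu^{p-1}+(1-\mu)^{p-1}}\int D.$$

The left side is additive in $W$. For $p\ne2$ the fraction is not additive in $\mu$ near zero. Hence $\int D=0$, and $D=0$ almost everywhere outside $B$. Consequently $\int_BD=0$, and $\int_BJ(\psi)D\ge0$ for every convex $\psi\in C^2(\mathbb R^d)$ that is nonzero almost everywhere on $B$.

If $p=1$, the functions $\psi=|x-y|^2-r^2$ show that $D$ has nonpositive integral over every ball in $B$. Together with $\int_BD=0$, this gives $D=0$ almost everywhere.

If $p>1$, replacing $\psi$ by $1+s\psi$ and letting $s\downarrow0$ shows that $\int_B\psi D\ge0$ for all convex $\psi\in C^2(\mathbb R^d)$. The functions $\pm(1+sx_i)$ give $\int_B(1+sx_i)^{p-1}D=0$ for small $|s|$. Differentiating twice and using $p\ne2$ yields $\int_B|x|^2D=0$. For a smooth $\zeta$ with compact support, $|x|^2\pm s\zeta$ is convex for small $s$. Thus $\int_B\zeta D=0$, and again $D=0$ almost everywhere.

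In both cases the continuous function $\gamma$ is an almost everywhere limit of convex functions on $B$. It is therefore convex on $B$, a contradiction. $\square$

The exact values of $\Lambda_d(\{p\})$ for finite $p\ne2$ remain open.

### 2.3 Log-concave density estimators

The log-concave rearrangement acts on $\log\hat f$, so the error is now measured on that scale. A *log-concave correction* $T$ maps the strictly positive members of $\mathcal D$ to strictly positive log-concave members of $\mathcal D$. Let $\Lambda_d^{lc}$ be the infimum of all $c$ for which some such $T$ satisfies

$$\|\log Tg-\log f\|_\infty\le c\,\|\log g-\log f\|_\infty$$

for all strictly positive $f,g\in\mathcal D$ with $f$ log-concave.

**Theorem 5** *For every $d\geq 1$, $\kappa_d\le\Lambda_d^{lc}\le2$. In particular, $\Lambda_d^{lc}=2$ for $d\ge4$. Moreover, $\Lambda_1^{lc}=3/2$.*

**Proof.** For the lower bound take $a,q,\gamma,\phi_v$ from the proof of Theorem 3. Let $f_0$, $f_v$ and $g$ be the densities proportional to

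$$e^{-\delta q},\qquad e^{-\delta(q+\phi_v-a)},\qquad e^{-\delta(q+\gamma-a)}.$$

Each $f_v$ is log-concave. The exponents have integral zero, so the normalizing constants are $1+O(\delta^2)$. By (7), $\|\log g-\log f_v\|_\infty\le\delta+O(\delta^2)$.

The function $\log(f_0/Tg)$ is convex on each simplex. It cannot be negative at all vertices, because $f_0$ and $Tg$ have the same integral. At some vertex $v$, therefore,

$$\log f_v(v)-\log Tg(v)\ge\delta(1+a)+O(\delta^2).$$

Let $\delta\downarrow0$ and then $a\uparrow\kappa_d-1$.

For the upper bounds write $G=-\log g$. Let $\mathcal F$ consist of the functions $F=-\log f$ with $f\in\mathcal D$ strictly positive and log-concave. Then $F-r_F\le\operatorname{conv}G\le G\le F+r_F$, so that $0\le\log\int e^{-\operatorname{conv}G}\le r_F$. Normalizing $e^{-\operatorname{conv}G}$ thus gives the factor 2.

Now let $d=1$ and take $\kappa=3/2$ in (6). In Lemma 3, $\chi_i=\chi(\lambda_i)$ almost everywhere, where

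$$\chi(s)=\frac s2-2(1-s)\,I\{s>\tfrac12\},\qquad\int_0^1\chi(s)\,ds=\int_0^1s\,\chi(s)\,ds=0.$$

The function $\chi$ is negative on $(1/2,4/5)$ and nonnegative elsewhere. If $w$ is convex and $\ell$ is the affine function agreeing with $w$ at $1/2$ and $4/5$, then $\chi\cdot(w-\ell)\ge0$. Hence $\int_0^1\chi w\ge0$.

This applies to $e^{-U_m}$, which is convex on each interval $S$ of the dissection. Lemma 3 and $e^u\ge1+u$ give

$$e^\varepsilon\int_Sg\ge\int_Se^{-U_m}(1+r_0\chi_0+r_1\chi_1)\ge\int_Se^{-U_m}.$$

Let $\varepsilon\downarrow0$, sum over $S$ and let $m\to\infty$. This shows $\int e^{-\operatorname{conv}U}\le1$. Also $\int e^{-L}\ge1$, since $L\le G$. For some $\alpha\in[0,1]$, the log-concave function $\exp(-\alpha L-(1-\alpha)\operatorname{conv}U)$ is therefore a density. Its negative logarithm lies between $L$ and $U$, which gives the factor $3/2$. $\square$

For $d=2,3$ it is not settled whether $\Lambda_d^{lc}=\kappa_d$.

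## 3 Examples

This section compares the rearrangements with the optimal factors and relates the lower bounds to kernel estimates.

**The rearrangements.** Let $d=1$. The unsmoothed $L_2$-optimal convex rearrangement $\rho^*(g)$ of Birke (2008) is the primitive of the increasing rearrangement of $g'$ that has the same integral as $g$. Take $f=1$ and $g(x)=1+\varepsilon\cos(2\pi kx)$, with $0<\varepsilon<1$ and $k\in\mathbb N$. The increasing rearrangement of $g'$ is $-2\pi k\varepsilon\cos(\pi x)$, so that

$$\rho^*(g)(x)=1+2k\varepsilon\Big(\frac2\pi-\sin(\pi x)\Big).$$

For every $p$, the ratio $\|\rho^*(g)-f\|_p/\|g-f\|_p$ is proportional to $k$. The convex rearrangement therefore has no finite factor in any $L_p$-norm, while Theorem 2 provides one finite factor for all of them. Moreover, $\rho^*(g)(1/2)<0$ when $k\varepsilon>\pi/(2\pi-4)$. The unit mass established in Lemma 2 of Birke (2008) thus does not always make $\rho^*(g)$ a density.

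Similarly, let $g$ be proportional to $\exp(\varepsilon\cos(2\pi kx))$. The logarithm of its log-concave rearrangement is $2k\varepsilon\sin(\pi x)$ plus a constant. Its uniform distance from $\log f=0$ is at least $k\varepsilon$, whereas $\|\log g\|_\infty\le2\varepsilon$. The ratio is again unbounded, compared with the optimal value $3/2$.

**Kernel estimates.** The lower bounds in Theorems 1, 3 and 5 each use one density $g$ and finitely many strictly positive true densities. They persist, with arbitrarily small loss, for all densities in a small uniform neighbourhood of $g$.

Consider the reflected kernel estimator with a continuous, nonnegative, compactly supported kernel that is even in each coordinate. For small fixed $h$ and large $n$, it falls into this neighbourhood with positive probability under sampling from $g$. The same then holds under sampling from any strictly positive density. These bounds therefore also apply to corrections that are only required to work for such kernel estimates, as long as the guarantee is to hold almost surely for all sample sizes and bandwidths, as (1) does.
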